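\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\paradot#1{\medskip\noindent{\bf #1.}}
\def\qed{\hspace*{\fill}$\Box$}
\def\M{{\cal M}} \def\X{{\cal X}} \def\E{{\bf E}}
\def\eps{\varepsilon}

\begin{document}
\title{An Approximable Universal Prior that Converges\\ on All Martin-L\"of Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Solomonoff's prior $M$ dominates all enumerable semimeasures, but its predictions fail to converge on some Martin-L\"of random sequences. Earlier remedies obtain convergence by giving up dominance. We show that one prior can have both. For every $\eps>0$ there is an approximable measure $\Xi\geq(1-\eps)M$ such that, for every computable measure $\mu$, the likelihood ratio $\Xi/\mu$ has a limit on every sequence. The limit is finite exactly on the $\mu$-random sequences. On these, $\Xi$ converges to $\mu$ in difference and in ratio, with total Hellinger error linear in the complexity of $\mu$ plus the randomness deficiency. The second part of the paper treats Hutter's $\mu/\xi$-randomness for arbitrary countable classes. A dominant convergent prior exists if and only if any two members of the class merge on the sequences that are random for both. For Bernoulli classes we also determine exactly when the Bayes mixture itself converges.
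\end{abstract}

\section{Introduction}

A forecaster who does not know the source of the data can hedge over all sources that a machine could simulate. This leads to Solomonoff's prior $M$ \cite{Sol78,ZL70}, which has two basic properties. It is \emph{universal}: it dominates every enumerable semimeasure, so its log-loss regret against each of them is bounded on every sequence. It is also \emph{convergent}: if the data come from a computable measure $\mu$, its predictions approach those of $\mu$ with probability 1. The second guarantee does not name the sequences on which it holds. The natural candidates are the Martin-L\"of (M.L.) random ones.

Hutter \cite{Hut05} studied both properties. He determined which computability classes contain a (semi)measure dominating which others. In particular, some approximable measure is universal, and no estimable one is. He then asked about convergence on all M.L.\ random sequences, and introduced $\mu/\xi$-randomness to pose the question for any Bayes mixture $\xi$. He proved convergence for dense Bernoulli classes and refuted it for Bernoulli classes with a gap.

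Later work separated the two properties. Hutter and Muchnik \cite{HM07} found a universal semimeasure that fails on some random sequence. Lattimore and Hutter \cite{LH15} showed that every universal mixture fails, and that normalization does not help. On the positive side, \cite{HM07} gives an enumerable semimeasure that converges on all random sequences but is not universal. Milovanov \cite{Mil20} predicts with a best-fitting computable hypothesis, again without a dominance guarantee. His total squared error is $O((K+d)2^{(3K+d)/2})$, where $K$ is the complexity of $\mu$ and $d$ the randomness deficiency. To our knowledge, no prior of any computability type was known to be both universal and convergent on all random sequences.

The main result of this paper, Theorem~\ref{main}, provides such a prior. It strengthens the existence theorem \cite[Thm.4$(ii)$]{Hut05} within the same computability class. The new prior loses arbitrarily little against $M$, defines the same random sequences as $M$, and converges on all of them. The central tool is a transformation that makes a given predictor dominant while changing its predictions very little on random sequences.

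The transformation needs no computability assumptions, and this yields our second result. Theorem~\ref{general} gives a necessary and sufficient condition for a countable class to have a dominant convergent prior. Theorem~\ref{bern} turns the dense/gappy theorem \cite[Thm.12]{Hut05} into a complete classification of Bernoulli classes.

\paradot{Contents}
Section~\ref{concepts} fixes the concepts and the known facts we use. Section~\ref{result} states and discusses the main theorem. Section~\ref{transform} constructs the transformation, and Section~\ref{proof} completes the proof. Section~\ref{classes} treats general and Bernoulli classes. Section~\ref{conc} sums up.

\paradot{Notation}
The alphabet $\X\supseteq\{0,1\}$ is finite. We use $a$ for symbols, $x,y$ for strings, $\Lambda$ for the empty string, $\ell(x)$ for length, and $\omega$ for infinite sequences, with prefixes $\omega_{1:n}=\omega_{<n+1}$. The prefix relation is written $y\sqsubseteq x$ and $x\sqsubset\omega$. Limits \emph{along $\omega$} are taken over $x=\omega_{1:n}$ as $n\to\infty$. We put $t^+=\max\{t,0\}$ and $\log=\log_2$.

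\section{Computability and Randomness Concepts}\label{concepts}

A real function is \emph{approximable} if it is the pointwise limit of a recursive sequence of rational functions. It is \emph{enumerable} if the sequence can be taken nondecreasing, and \emph{estimable} if the function can be computed to any requested precision. Approximable is the same as estimable with the halting oracle $H$ \cite[Lem.7]{Hut05}.

A \emph{semimeasure} is a function $\rho\geq0$ on strings with $\rho(\Lambda)\leq1$ and $\sum_a\rho(xa)\leq\rho(x)$. With equalities it is a \emph{measure}. Its prediction is $\rho(a|x)=\rho(xa)/\rho(x)$, and predictions are compared by the squared Hellinger distance
\[
 h_x(\rho,\mu)=\sum_a\Big(\sqrt{\rho(a|x)}-\sqrt{\mu(a|x)}\Big)^2 .
\]
We say that $\rho$ \emph{converges to $\mu$ on $\omega$} if $h_x(\rho,\mu)\to0$ along $\omega$. This is convergence in difference. We say that $\rho$ \emph{dominates} $\nu$ if $\rho\geq c\nu$ for a constant $c>0$.

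Feed fair coin flips to a universal monotone machine, and let $M(x)$ be the chance that its output extends $x$. Then $M$ is an enumerable semimeasure, and $M\geq2^{-k-O(1)}\nu$ whenever a self-delimiting program of length $k$ enumerates the semimeasure $\nu$ \cite{ZL70}, \cite[Thm.3]{Hut05}. For an estimable measure $\mu$, let $K(\mu)$ be the least length of a self-delimiting program estimating it.

\begin{definition}[Random sequences]
A sequence $\omega$ is \emph{$\mu/\xi$-random} if, along $\omega$, $\mu$ is positive and $\xi/\mu$ is bounded. For $\xi=M$ it is called \emph{$\mu$.M.L.-random}, and its \emph{deficiency} is $d_\mu(\omega)=\sup_{x\sqsubset\omega}\log(M(x)/\mu(x))\geq0$.
\end{definition}

For estimable $\mu$ this agrees with Martin-L\"of's definition \cite{Lev73}. Write $\E$ for $\mu$-expectation. A \emph{$\mu$-test} is an enumerable function $T\geq0$ on $\{x:\mu(x)>0\}$ with $T(x)\leq T(xa)$ and $\E[T(\omega_{1:n})]\leq1$ for all $n$. The following standard fact is a version of \cite[Lem.13]{HM07}.

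\begin{lemma}[Tests]\label{test}
If a self-delimiting program of length $k$ estimates $\mu$ and enumerates a $\mu$-test $T$, then $T(x)\leq2^{k+O(1)}M(x)/\mu(x)$.
\end{lemma}

\paradot{Proof}
Put $\mu T=0$ where $\mu=0$. The sum $\sum_{y\in\X^n}\mu(xy)T(xy)$ is nondecreasing in $n$. Its limit $\nu(x)$ is an enumerable semimeasure with $\nu\geq\mu T$, and $M\geq2^{-k-O(1)}\nu$. \qed

\section{Convergent Universal Measures}\label{result}

\begin{theorem}[A universal prior with M.L.\ convergence]\label{main}
For every $0<\eps<1$ there are an approximable measure $\Xi$ and a constant $C$ such that the following holds for every estimable measure $\mu$ and every sequence $\omega$.
\begin{itemize}
\item[$i)$] $\Xi(x)\geq(1-\eps)M(x)$ for all $x$. In particular, $\Xi$ dominates all enumerable semimeasures.
\item[$ii)$] $\lim_n\Xi(\omega_{1:n})/\mu(\omega_{1:n})$ exists in $(0,\infty]$. It is finite if and only if $\omega$ is $\mu$.M.L.-random.
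\item[$iii)$] If $\omega$ is $\mu$.M.L.-random, then
\[
 \sum_{x\sqsubset\omega}h_x(\Xi,\mu)\;\leq\;C\,\big(K(\mu)+d_\mu(\omega)+1\big).
\]
\end{itemize}
\end{theorem}

Thus $\mu/\Xi$-randomness is M.L.\ randomness, and on every random sequence
\[
 \Xi(a|\omega_{<t})-\mu(a|\omega_{<t})\to0\quad\mbox{for all $a$},
 \qquad
 \frac{\Xi(\omega_t|\omega_{<t})}{\mu(\omega_t|\omega_{<t})}\to1 .
\]
These are the two kinds of individual convergence asked about in \cite{Hut05}. The existence of the limit in $(ii)$ is the step which Hutter identified as invalid in earlier attempted proofs for $M$. For $\Xi$ it is true.

The theorem is sharp in three respects.

\paradot{Computability}
Enumerable measures are estimable, and no estimable semimeasure dominates all recursive measures \cite[Thm.4$(iii)$]{Hut05}. So for measures, approximability is the best level in Hutter's hierarchy. Nothing is lost at the level of predictions, since $M(a|x)$ is also approximable but not enumerable \cite[Thm.6]{Ste26}.

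\paradot{Dominated class}
No approximable semimeasure dominates all approximable measures \cite[Thm.4$(iv)$]{Hut05}. So $\Xi$ dominates the largest class possible in that hierarchy. Every positive entry in the two approximable rows of \cite[Table 5]{Hut05} stays positive when M.L.\ convergence is demanded as well.

\paradot{Error bound}
Any measure $\Xi$ satisfying $(i)$ needs both linear terms in $(iii)$. First choose $x\in\{0,1\}^n$ with $\Xi(x_t|x_{<t})\leq\frac12$ for all $t$, and let $\mu$ be concentrated on $\omega=x0^\infty$. Then $d_\mu(\omega)=0$ and $K(\mu)\leq n+O(\log n)$, while the sum is at least $(2-\sqrt2)n$. Next let $\mu$ be uniform, and extend $0^n$ to a sequence $\omega$ along which $M/\mu$ increases no further. Then $d_\mu(\omega)\leq n\log|\X|$. Dominance gives $\inf_t\Xi(0^t)>0$, so $\Xi(0|0^t)\to1$ and the sum is $\Omega(n)$.

\section{Making a Predictor Dominant}\label{transform}

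Suppose $G$ makes the predictions we want, and $\rho$ is the semimeasure we must dominate. The average of the two inherits the oscillations of $\rho/G$. The next lemma combines them without this defect.

\begin{lemma}[Dominance at bounded Hellinger cost]\label{lift}
Let $\rho$ be a semimeasure, $G$ a strictly positive measure, and $N\geq1$ an integer. There is a strictly positive measure $\Xi$ with the following properties.
\begin{itemize}
\item[$i)$] $\Xi\geq(\frac N{N+2})^2\rho$.
\item[$ii)$] If $R\geq1$ and $\rho\leq RG$ on all prefixes of $\omega$, then
\[
 \sum_{x\sqsubset\omega}h_x(\Xi,G)\leq5\log(N^2R)+41 .
\]
\item[$iii)$] If in addition, for some $L$,
\begin{equation}\label{J}
 J:=\sum_{x\sqsubset\omega}\sum_a\frac{(\rho(xa)-LG(xa))^+}{G(x)}<\infty,
\end{equation}
then $\Xi/G$ has a finite positive limit along $\omega$.
\item[$iv)$] If $\rho$ and $G$ are rational-valued and $H$-recursive, then $\Xi$ is approximable.
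\end{itemize}
\end{lemma}

The idea is to view $\Xi/G$ as a gambler's capital, which must stay above a multiple of $\rho/G$. While \emph{active}, the gambler turns the oscillations of $\rho/G$ into a reserve, which damps the effect of later oscillations. When the reserve is large, the gambler becomes \emph{passive} and only insures against high values of $\rho/G$. This keeps the capital bounded. That disagreement between two forecasters can be exploited through their geometric mean is due to Vovk \cite{Vov87}; see also \cite{Vov06}. The set $I$ below implements Doob's upcrossing strategies \cite{Doo53}.

\paradot{Proof}
Put $s(x)=N\sqrt{\rho(x)/G(x)}$. At a node $x$, let $\E_G$ be the average over $a$ with weights $G(a|x)$. Then $\E_G[s(xa)^2]\leq s(x)^2$. We construct a function $v\geq s+1$ with
\begin{equation}\label{mart}
 v(\Lambda)=N+2,\qquad \E_G[v(xa)^2]=v(x)^2,
\end{equation}
and define $\Xi=Gv^2/(N+2)^2$. This is a positive measure satisfying $(i)$. Abbreviate $s=s(x)$ and $v=v(x)$. By (\ref{mart}),
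\begin{equation}\label{hv}
 h_x(\Xi,G)=\frac{\E_G[(v(xa)-v)^2]}{v^2}=\frac{2\,(v-\E_G[v(xa)])}{v}.
\end{equation}

List effectively all pairs of rationals $0<\alpha_k<\beta_k$, $k\geq1$. Put $c_k=2^{-k}/(1+\alpha_k)$, so that $\sum_kc_k\leq1$ and $\sum_kc_k\alpha_k\leq1$. Along each sequence the construction passes through phases labelled $b=1,2,4,\ldots$ Each phase has an active part followed by a passive part. Either part may make no steps, or may last forever. We maintain that
\begin{equation}\label{entry}
 v\geq s+1+b\quad\mbox{at the node where phase $b$ begins.}
\end{equation}
Phase 1 begins at $\Lambda$, where this holds.

\paradot{Active part}
We keep a finite set $I$, empty at the start of the phase. At node $x$, first insert every $k\leq\ell(x)$ with $s\leq\alpha_k$, and remove every $k$ with $s\geq\beta_k$. At all times the reserve $B$ is defined by
\begin{equation}\label{reserve}
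 v=s+1+B+\sum_{k\in I}c_k(s-\alpha_k).
\end{equation}
If now $B\geq5b$, the passive part begins at $x$. Otherwise put $\gamma=1+\sum_{k\in I}c_k\leq2$ and $A=v-\gamma s$, and make the step
\[
 v(xa)=\gamma s(xa)+A+u\qquad(a\in\X),
\]
where $u\geq0$ is chosen to satisfy (\ref{mart}).

We check that this is possible. Initially $B\geq b$ by (\ref{entry}). An insertion does not decrease $B$, the removal of $k$ increases it by at least $c_k(\beta_k-\alpha_k)$, and a step increases it by $u$. Hence
\[
 A=B+1-\sum_{k\in I}c_k\alpha_k\geq B\geq b .
\]
By Minkowski's inequality, $\E_G[(\gamma s(xa)+A)^2]\leq(\gamma s+A)^2=v^2$. So a unique $u\geq0$ exists, and $v(xa)\geq s(xa)+1$.

\paradot{Passive part}
We keep an account $D$, initially 0. At node $x$ put
\[
 e_a=2\,(s(xa)^2-b^2)^+,\qquad e=\E_G[e_a].
\]
If $D+e>b$, phase $2b$ begins at $x$. Otherwise make the step
\[
 v(xa)^2=v^2-e+e_a ,
\]
and let the account at $xa$ be $D+e+e_a$. This satisfies (\ref{mart}).

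At the start of the passive part, $v\geq s+B\geq s+5b$. The amounts $e$ subtracted during the part total at most $b$. So after each step
\[
 v(xa)^2\geq25b^2-b+e_a\geq22b^2+2s(xa)^2\geq(s(xa)+3b)^2 .
\]
Thus $v\geq s+3b$ throughout the passive part, which gives (\ref{entry}) for phase $2b$. By (\ref{entry}), only finitely many phases can begin at one node. So $v$ is defined everywhere.

\medskip\noindent{\bf (ii)}
Along $\omega$ we have $s\leq S:=N\sqrt R$. Consider an active step, and put $\delta=\gamma(s-\E_G[s(xa)])$. Expanding (\ref{mart}) gives
\[
 v^2\leq\gamma^2s^2+2(A+u)(\gamma s-\delta)+(A+u)^2=(v+u)^2-2(A+u)\delta .
\]
Therefore $2(A+u)(\delta-u)\leq2\gamma su-u^2$. With (\ref{hv}) we obtain
\[
 h_x(\Xi,G)=\frac{2(\delta-u)}v\leq2\cdot\frac{\gamma s}{\gamma s+A}\cdot\frac u{A+u}
 \leq2\min\{1,\tfrac{2S}b\}\,\min\{1,\tfrac ub\}.
\]
Every active step of phase $b$ starts with $b\leq B<5b$. So in any finite run of such steps, the values $u$ other than the last sum to at most $4b$. Hence $\sum\min\{1,u/b\}\leq5$ over the active part. All active parts together contribute at most
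\[
 10\sum_{j\geq0}\min\{1,2S\,2^{-j}\}\leq10(\log S+4)=5\log(N^2R)+40 .
\]
In a passive step, (\ref{hv}) gives
\[
 h_x(\Xi,G)\leq\frac{\E_G|v(xa)^2-v^2|}{v^2}\leq\frac{2e}{9b^2}.
\]
So the passive part of phase $b$ contributes at most $2/(9b)$, and all passive parts together less than 1.

\medskip\noindent{\bf (iii)}
Take a phase label $b\geq\max\{S,2N^2J\}$ with $b^2\geq N^2L$. In the passive part of this phase, $e_a=0$ whenever $xa\sqsubset\omega$, and the amounts $e$ along $\omega$ sum to at most $2N^2J\leq b$. So this part never ends if it is reached. Consequently some part lasts forever along $\omega$.

If that part is passive, the total variation of $v^2$ during it is at most $\sup D$, which is finite. So $v$ converges.

If that part is active, $B$ is nondecreasing and bounded. So $B$ converges, and each $k$ is removed from $I$ only finitely often. Then $s$ converges, since any $k$ with $\liminf s<\alpha_k<\beta_k<\limsup s$ would be removed infinitely often. Also, the membership of each $k$ in $I$ is eventually constant. The terms of the sum in (\ref{reserve}) are bounded in absolute value by the summable sequence $c_k(S+\alpha_k)$. By dominated convergence, $v$ converges.

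In both cases the limit is finite and at least 1.

\medskip\noindent{\bf (iv)}
All numbers in the construction arise from rationals by field operations and square roots. Such numbers can be computed and compared exactly. So $\Xi$ is $H$-estimable. \qed

\section{Proof of Theorem~\ref{main}}\label{proof}

We will apply Lemma~\ref{lift} with $\rho$ close to $M$. This requires condition (\ref{J}) and a suitable $G$. The condition concerns symbols that are very unlikely under $\mu$, at which $M/\mu$ can jump by a large factor. We first show that such jumps carry little mass along a random sequence.

\begin{lemma}[Summable overshoot]\label{over}
Let $\mu$ be an estimable measure, $\omega$ a $\mu$.M.L.-random sequence, and $L>2^{d_\mu(\omega)}$ an integer. Then
\[
 \sum_{x\sqsubset\omega}\sum_a\frac{(M(xa)-L\mu(xa))^+}{\mu(x)}<\infty .
\]
\end{lemma}

\paradot{Proof}
Stopping the machine after $r$ steps gives recursive semimeasures $M_r\nearrow M$. Call $r$ \emph{admissible for $x$} if $M_r(y)<L\mu(y)$ for all $y\sqsubseteq x$. This relation is recursively enumerable. Let $M^x$ be the pointwise supremum of $M_r$ over the $r$ admissible for $x$, or 0 if there are none. Each $M^x$ is a semimeasure, and
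\[
 o(x,a):=(M^x(xa)-L\mu(xa))^+
\]
is enumerable. A stage admissible for $xa$ is admissible for $x$, so $M^{xa}(xa)\leq\min\{M^x(xa),L\mu(xa)\}$. Hence
\[
 \sum_a\big[M^{xa}(xa)+o(x,a)\big]\leq\sum_aM^x(xa)\leq M^x(x).
\]
Telescoping over the tree gives $\sum_{x,a}o(x,a)\leq1$. So $T(x)=\sum_{y\sqsubseteq x}\sum_ao(y,a)/\mu(y)$ is a $\mu$-test, and by Lemma~\ref{test} it is bounded along $\omega$. For $x\sqsubset\omega$ every stage is admissible, so $M^x=M$. \qed

\medskip
The measure $G$ need not dominate $M$. We obtain it by combining partial predictors, as in the quasimeasure construction of \cite{HM07}. Likelihoods are raised to a power below 1, a familiar device from prediction with expert advice \cite{Vov90}.

\begin{lemma}[Reference measure]\label{ref}
There is a strictly positive, rational-valued, $H$-recursive measure $G$ such that, for every estimable measure $\mu$ and every $\mu$.M.L.-random $\omega$:
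\begin{itemize}
\item[$i)$] $G(x)\geq2^{-8K(\mu)-O(1)}\mu(x)$ for all $x$.
\item[$ii)$] $\sum_{x\sqsubset\omega}h_x(G,\mu)=O(K(\mu)+d_\mu(\omega)+1)$.
\item[$iii)$] $G/\mu$ has a finite positive limit along $\omega$.
\end{itemize}
The implied constants do not depend on $\mu$ or $\omega$.
\end{lemma}

\paradot{Proof}
Let $p$ range over the halting programs of a universal prefix machine, and read the output of $p$ as a Turing machine. Call $p$ \emph{alive at $x$} if, on every input $y\sqsubseteq x$, this machine outputs a strictly positive rational probability vector $\nu_p(\cdot|y)$. Put $\nu_p(x)=\prod_t\nu_p(x_t|x_{<t})$ if $p$ is alive at $x$, and $\nu_p(x)=0$ otherwise. With $w_p=4^{-\ell(p)}$, define
\[
 Z(x)=\sum_pw_p\nu_p(x)^{1/4},\qquad
 \pi_p(x)=\frac{w_p\nu_p(x)^{1/4}}{Z(x)},
\]
\[
 g(a|x)=\Big(\sum_p\pi_p(x)\,\nu_p(a|x)^{1/4}\Big)^4,\qquad
 m(x)=\sum_ag(a|x).
\]
The sums run over the programs alive at $x$. One of them predicts uniformly, so $Z,g>0$. Jensen's inequality gives $m\leq1$. The oracle $H$ decides which programs are alive, and $\sum_{\ell(p)>n}w_p\leq2^{-n}$, so $g$ is $H$-estimable. Using $H$, choose rational probability vectors $G(\cdot|x)$ with
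\begin{equation}\label{round}
 \Big|\ln G(a|x)-\ln\frac{g(a|x)}{m(x)}\Big|<2^{-\ell(x)}\quad\mbox{for all $a$.}
\end{equation}
They define the measure $G$.

\medskip\noindent{\bf (i)}
If $\mu(x)>0$, we can search for a rational probability vector whose entries exceed $(1-2^{-\ell(x)-2})\mu(a|x)$. This gives a program $p_*$ with $\ell(p_*)\leq K(\mu)+O(1)$ and $\nu_{p_*}\geq\mu/2$. Also $Z(xa)^4\leq Z(x)^4g(a|x)$ and $Z(\Lambda)\leq1$. By (\ref{round}),
\[
 G(x)\geq{\rm e}^{-2}Z(x)^4\geq\tfrac12{\rm e}^{-2}w_{p_*}^4\,\mu(x).
\]

\medskip\noindent{\bf (ii)}
From here on we consider only strings of positive $\mu$-measure. Put
\[
 z(x)=\frac{Z(x)}{\mu(x)^{1/4}}\geq z_*:=\tfrac12w_{p_*},
 \qquad
 \lambda(x)=\sum_p\pi_p(x)\,h_x(\nu_p,\mu),
\]
where $h_x(\nu_p,\mu)$ is computed from the output vector $\nu_p(\cdot|x)$.

We first bound $h_x(G,\mu)$ by $\lambda(x)$. Let $\tau_p=(\nu_p(a|x)/\mu(a|x))^{1/4}$, with $a$ drawn from $\mu(\cdot|x)$. Then $\E[\tau_p^4]\leq1$ and $\E[\tau_p^2]=1-\frac12h_x(\nu_p,\mu)$. Since $2\tau-3\tau^2+\tau^4=\tau(\tau-1)^2(\tau+2)\geq0$ for $\tau\geq0$, we get $\E[\tau_p]\geq1-\frac34h_x(\nu_p,\mu)$. Using $t^2\geq2t-1$,
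\[
 \sum_a\sqrt{\mu(a|x)g(a|x)}=\E\Big[\Big(\sum_p\pi_p(x)\tau_p\Big)^2\Big]\geq1-\tfrac32\lambda(x).
\]
The left side is at most $\sqrt{m(x)}\leq1$. With (\ref{round}) this yields
\begin{equation}\label{hG}
 h_x(G,\mu)\leq3\lambda(x)+2^{-\ell(x)},\qquad 1-m(x)\leq3\lambda(x).
\end{equation}

It remains to bound $\sum_{x\sqsubset\omega}\lambda(x)$. The function $\lambda$ need not be enumerable, so we build a test that covers all its finite approximations at once. Define $z_r(x)$ and $\lambda_r(x)$ like $z(x)$ and $\lambda(x)$, but using only programs of length at most $r$, and allowing $r$ steps for each computation. Put $\lambda_r=0$ where $z_r=0$, which is a decidable condition. These functions are estimable uniformly in $r$. Both $z_r$ and $\lambda_rz_r$ are nondecreasing in $r$, with limits $z$ and $\lambda z$.

If $z_r(x)>0$, then $z_r(xa)/z_r(x)$ is at most the stage-$r$ weighted mean of the $\tau_p$. If $z_r(x)=0$, then $z_r(xa)=0$. Jensen's inequality gives $\E[z_r(xa)^2|x]\leq z_r(x)^2(1-\frac12\lambda_r(x))$. By telescoping,
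\begin{equation}\label{drift}
 \E\Big[\sum_{x\sqsubseteq y\sqsubset\omega}\lambda_r(y)z_r(y)^2\;\Big|\;x\Big]\leq2z_r(x)^2 .
\end{equation}
Here, and inside the expectations below, $\omega$ is drawn from $\mu$. For $k\geq0$ define
\[
 F_{k,r}(x)=\sum_{x=y_0\sqsubseteq y_1\sqsubseteq\cdots\sqsubseteq y_k\sqsubset\omega}\;
 \max_{q\leq r}\Big[z_q(y_k)^2\prod_{j=1}^k\lambda_q(y_j)\Big],
\]
where the $y_j$ may coincide. We claim that
\begin{equation}\label{moment}
 \E[F_{k,r}(x)\,|\,x]\leq8^kz_r(x)^2\quad\mbox{for all $r$ and $x$.}
\end{equation}
For $k=0$ this is the monotonicity of $z_r$. For $k\geq1$ fix $y=y_1$. Stages with $z_q(y)=0$ contribute nothing. Divide the other stages $q\leq r$ into blocks $i=0,1,\ldots$ according to
\[
 2^{-i-1}z_r(y)<z_q(y)\leq2^{-i}z_r(y).
\]
Let $r_i$ be the largest stage in block $i$, omitting empty blocks. It depends only on $y$ and $r$. In block $i$ we have $\lambda_q(y)\leq2^{i+1}\lambda_r(y)$, because $\lambda_qz_q\leq\lambda_rz_r$. So the terms with $y_1=y$ sum to at most $\sum_i2^{i+1}\lambda_r(y)F_{k-1,r_i}(y)$. By induction, the expectation of this quantity given $y$ is at most
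\[
 \sum_i2^{i+1}\lambda_r(y)\,8^{k-1}4^{-i}z_r(y)^2\leq4\cdot8^{k-1}\lambda_r(y)z_r(y)^2 .
\]
Summing over $y$ with (\ref{drift}) proves (\ref{moment}).

Now put
\[
 T(x)=\frac12\sum_{k\geq0}16^{-k}\sum_{\Lambda=y_0\sqsubseteq\cdots\sqsubseteq y_k\sqsubseteq x}\;
 \sup_q\Big[z_q(y_k)^2\prod_{j=1}^k\lambda_q(y_j)\Big].
\]
By (\ref{moment}), monotone convergence and $z(\Lambda)\leq1$, this is a $\mu$-test. It can be enumerated from a program for $\mu$. Each supremum is at least $z_*^2\prod_j\lambda(y_j)$. The sum of $\prod_j\lambda(y_j)$ over the chains is at least $(\sum_{y\sqsubseteq x}\lambda(y))^k/k!$. Therefore
\[
 T(x)\geq\tfrac12z_*^2\exp\Big(\tfrac1{16}\sum_{y\sqsubseteq x}\lambda(y)\Big).
\]
For the given random sequence, Lemma~\ref{test} now yields
\begin{equation}\label{lam}
 \sum_{x\sqsubset\omega}\lambda(x)\leq16\ln2\cdot\big(5K(\mu)+d_\mu(\omega)\big)+O(1).
\end{equation}
Together with (\ref{hG}), this proves $(ii)$.

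\medskip\noindent{\bf (iii)}
First, each $\nu_p/\mu$ has a limit along $\omega$. This is clear if $p$ ceases to be alive, so suppose it does not. For rationals $0<\alpha<\beta$, count the passages of $\nu_p/\mu$ from $(0,\alpha)$ to $(\beta,\infty)$ on the prefixes of $x$. The count is enumerable, because $\nu_p$ is known exactly once it is known to be positive. Since $\nu_p/\mu$ is a nonnegative supermartingale, Doob's upcrossing inequality \cite{Doo53} bounds the expected count by $\alpha/(\beta-\alpha)$. By Lemma~\ref{test} the count is bounded along $\omega$. So the limit exists in $[0,\infty]$.

Next put $\bar\nu_p(\Lambda)=1$ and $\bar\nu_p(xa)=\nu_p(x)\nu_p(a|x)$, read as 0 if $p$ is not alive at $x$. This is an enumerable semimeasure, and $\nu_p\leq\bar\nu_p\leq2^{\ell(p)+O(1)}M$. Hence there is a constant $c$, independent of $p$, with
\begin{equation}\label{domin}
 w_p\big(\bar\nu_p(x)/\mu(x)\big)^{1/4}\leq c\,2^{-\ell(p)}\quad\mbox{for all }x\sqsubset\omega .
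\end{equation}
By Kraft's inequality and dominated convergence, $z$ has a limit in $[z_*,\infty)$ along $\omega$.

Let $\Delta_t$ be the sum of the left side of (\ref{domin}) at $x=\omega_{1:t}$, over the programs alive at $\omega_{<t}$ but not at $\omega_{1:t}$. Each program occurs for at most one $t$, so $\sum_t\Delta_t\leq c$. By the definition of $g$,
\[
 \prod_{t=1}^n\Big(\frac{g(\omega_t|\omega_{<t})}{\mu(\omega_t|\omega_{<t})}\Big)^{1/4}
 =\prod_{t=1}^n\frac{z(\omega_{1:t})+\Delta_t}{z(\omega_{<t})}
 =\frac{z(\omega_{1:n})}{z(\Lambda)}\prod_{t=1}^n\Big(1+\frac{\Delta_t}{z(\omega_{1:t})}\Big).
\]
This has a finite positive limit. So does $\prod_tm(\omega_{<t})$, by (\ref{hG}) and (\ref{lam}), and so does the product of the rounding factors in (\ref{round}). These three facts give $(iii)$. \qed

\paradot{Proof of Theorem~\ref{main}}
Fix a rational $0<\eta\leq\eps/2$ and an integer $N\geq8/\eps$. For $\ell(x)=n$, use $H$ to choose a rational $\rho(x)$ with
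\[
 (1-\eta+\eta2^{-n-1})M(x)<\rho(x)<(1-\eta+\eta2^{-n})M(x).
\]
Then $\rho$ is a semimeasure with $(1-\eta)M\leq\rho\leq M$. Apply Lemma~\ref{lift} to $\rho$ and the measure $G$ of Lemma~\ref{ref}. The resulting $\Xi$ is approximable, and $\Xi\geq(1-\eps/2)^2M$. This proves $(i)$.

Let $\omega$ be $\mu$.M.L.-random. We have $G\geq c_\mu\mu$ with $c_\mu=2^{-8K(\mu)-O(1)}\leq1$. So Lemma~\ref{lift}$(ii)$ applies with $R=2^{d_\mu(\omega)}/c_\mu$. Since $h_x(\Xi,\mu)\leq2h_x(\Xi,G)+2h_x(G,\mu)$, Lemma~\ref{ref}$(ii)$ gives $(iii)$.

With $L$ as in Lemma~\ref{over},
\[
 \frac{(\rho(xa)-(L/c_\mu)G(xa))^+}{G(x)}\leq\frac{(M(xa)-L\mu(xa))^+}{c_\mu\,\mu(x)} .
\]
So (\ref{J}) holds. By Lemmas~\ref{lift}$(iii)$ and \ref{ref}$(iii)$, $\Xi/\mu$ has a finite positive limit along $\omega$.

Finally let $\omega$ be nonrandom. By $(i)$ it suffices to recall why $M/\mu\to\infty$. This is clear if $\mu$ vanishes on a prefix. Otherwise, let $T(x)$ be the sum of $2^k$ over those $k\geq1$ for which $M(y)>4^k\mu(y)$ for some $y\sqsubseteq x$. The $k$-th event has probability at most $4^{-k}$, so $T$ is a $\mu$-test. It tends to infinity along $\omega$, and by Lemma~\ref{test} so does $M/\mu$. This completes $(ii)$. \qed

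\section{Convergence for General Classes}\label{classes}

Now let $\M$ be any countable class of measures, and $\xi$ any semimeasure dominating all of them, for instance a Bayes mixture. Call $\M$ \emph{$\xi$-coherent} if, for all $\mu,\nu\in\M$, we have $h_x(\mu,\nu)\to0$ along every sequence that is both $\mu/\xi$-random and $\nu/\xi$-random. Hutter's counterexample for classes with a gap is a failure of coherence. If we may choose the prior, there is no other obstruction.

\begin{theorem}[Existence of convergent dominant priors]\label{general}
Let $0<\eps<1$. The following are equivalent.
\begin{itemize}
\item[$i)$] $\M$ is $\xi$-coherent.
\item[$ii)$] Some measure converges to $\mu$ on every $\mu/\xi$-random sequence, for every $\mu\in\M$.
\item[$iii)$] Some measure $\Xi\geq(1-\eps)\xi$ does so.
\end{itemize}
In $(iii)$ one can also arrange that $\mu/\Xi$-randomness equals $\mu/\xi$-randomness for all $\mu\in\M$ with $\inf_{x,a}\mu(a|x)>0$.
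\end{theorem}

\paradot{Proof}
The implications $(iii)\Rightarrow(ii)\Rightarrow(i)$ are immediate. Assume $(i)$. We build $G$ by identification by enumeration \cite{Gol67}. List all pairs $(\mu_j,n_j)\in\M\times\mathbb N$. Let $j(x)$ be the least $j$ with $\mu_j(x)>0$ and $\xi(y)\leq n_j\mu_j(y)$ for all $y\sqsubseteq x$. Put
\[
 G(a|x)=(1-\eta_x)\,\mu_{j(x)}(a|x)+\eta_x/|\X|,\qquad\eta_x=2^{-\ell(x)-1}.
\]
If there is no such $j$, let $G(\cdot|x)$ be uniform. Obtain $\Xi$ from Lemma~\ref{lift} with $\rho=\xi$ and $N\geq4/\eps$.

Let $\omega$ be $\mu/\xi$-random. Along $\omega$, the index $j(x)$ is nondecreasing and bounded. So it settles on a measure $\nu$ for which $\omega$ is $\nu/\xi$-random. Since $\sum_{x\sqsubset\omega}\eta_x<\infty$, the ratio $\nu/G$ is bounded along $\omega$, and hence so is $\xi/G$. Now $h_x(\Xi,G)\to0$ by Lemma~\ref{lift}$(ii)$, $h_x(G,\nu)\to0$ by construction, and $h_x(\nu,\mu)\to0$ by coherence. This proves $(iii)$.

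Suppose also that $\inf\mu(a|x)>0$. Then for some $\delta>0$ we have $G(a|x)\geq\delta$ for all $a$ and all $x\sqsubset\omega$, and $\nu(a|x)\geq\delta$ for all $a$ and all long enough $x\sqsubset\omega$. If $\xi\leq RG$ along $\omega$, the first bound gives $\xi(xa)\leq(R/\delta)G(xa)$. So (\ref{J}) holds with $J=0$, and $\Xi/G$ is bounded along $\omega$. The second bound gives $G(a|x)/\nu(a|x)\leq1+\eta_x/\delta$ eventually, so $G/\nu$ is bounded. Since $\nu/\xi$ and $\xi/\mu$ are bounded too, $\omega$ is $\mu/\Xi$-random. The converse inclusion follows from $\Xi\geq(1-\eps)\xi$. \qed

\medskip
For Bernoulli classes everything can be made explicit. Let $\X=\{0,1\}$ and $\mu_\theta(1|x)=\theta$. Let $\Theta\subset[0,1]$ be countable, and $\xi=\sum_{\theta\in\Theta}w_\theta\mu_\theta$ with positive weights of sum at most 1. Put $\Theta^\circ=\Theta\cap(0,1)$. As in \cite{Hut05}, a \emph{gap} is a pair $\theta_0<\theta_1$ in $\Theta^\circ$ with no point of $\Theta$ between them. We say there is a \emph{half-gap} at $\theta_0\in\Theta^\circ$ if the points of $\Theta^\circ$ on one side of $\theta_0$ form a nonempty set at positive distance from $\theta_0$.

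\begin{theorem}[Classification of Bernoulli classes]\label{bern}
Call a prior \emph{convergent} if it converges to $\mu_\theta$ on every $\mu_\theta/\xi$-random sequence, for every $\theta\in\Theta$.
\begin{itemize}
\item[$i)$] The mixture $\xi$ is convergent if and only if $\Theta$ has no half-gap.
\item[$ii)$] A convergent measure exists if and only if $\Theta$ has no gap. For any $0<\eps<1$ it can then be chosen at least $(1-\eps)\xi$, with the same random sequences as $\xi$.
\end{itemize}
\end{theorem}

The two conditions differ. The set $\Theta=\{\frac14\}\cup(\mathbb Q\cap(\frac12,1))$ is not dense and has no gap, so \cite[Thm.12]{Hut05} does not apply to it. It has a half-gap, so every Bayes mixture over it fails. The prior of Theorem~\ref{general} succeeds.

\paradot{Proof}
Let $\hat\theta_n$ be the frequency of ones in $\omega_{1:n}$. The likelihood $\mu_\theta(\omega_{1:n})$ increases for $\theta\leq\hat\theta_n$ and decreases for $\theta\geq\hat\theta_n$. With $D$ the binary relative entropy,
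\begin{equation}\label{kl}
 \frac{\mu_\theta(\omega_{1:n})}{\mu_{\theta_0}(\omega_{1:n})}
 =\exp\big(n[D(\hat\theta_n\|\theta_0)-D(\hat\theta_n\|\theta)]\big).
\end{equation}
If $0\in\Theta$, then $0^\infty$ is the only random sequence for $\mu_0$, whatever the prior. It is not $\mu_\theta/\xi$-random for any other $\theta$. Also $\xi(0|0^n)\to1$, because $\xi(0^n)$ has a positive limit. The same applies to the parameter 1. So we need only consider true parameters $\theta_0\in\Theta^\circ$.

\medskip\noindent{\bf (i)}
We use the following fact and its mirror image.
\begin{quote}
$(*)$ If $\limsup\hat\theta_n\leq\theta_0$, the posterior weight of $\Theta\cap[\theta_0+\delta,1]$ tends to 0 for every $0<\delta<1-\theta_0$.
\end{quote}
Indeed, for large $n$ this weight is at most $\mu_{\theta_0+\delta}/(w_{\theta_0}\mu_{\theta_0})$, which tends to 0 by (\ref{kl}).

Suppose there is no half-gap, and let $\omega$ be $\mu_{\theta_0}/\xi$-random. For $\theta\in\Theta^\circ$ above $\theta_0$, the inequality $\hat\theta_n\geq\theta$ implies $\mu_\theta/\mu_{\theta_0}\geq\exp(nD(\theta\|\theta_0))$, so it holds only finitely often. If such parameters exist, they accumulate at $\theta_0$, and $(*)$ applies. If none exist, only the parameter 1 can lie above $\theta_0$. If $1\in\Theta$, then $\omega\neq1^\infty$, so its posterior weight is eventually 0. The same argument works below $\theta_0$. Hence the posterior mean $\xi(1|\omega_{1:n})$ tends to $\theta_0$.

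Conversely, suppose by symmetry that $\Theta_+=\Theta\cap(\theta_0,1)$ is nonempty with infimum $\theta_1>\theta_0$. Put $r=\sum_{\theta\in\Theta_+}w_\theta\mu_\theta/\mu_{\theta_0}>0$. Define $\omega$ by appending 1 when $r<1$ and 0 otherwise. A one multiplies $r$ by a factor in $[\theta_1/\theta_0,1/\theta_0]$, and a zero decreases it. So $r\leq1/\theta_0$ always, and $r\geq1$ infinitely often.

If $\hat\theta_n\leq\theta_0$, then $r<1$ and the next symbol is 1. Hence $\hat\theta_n\geq\theta_0-1/n$ for all $n\geq1$. For $\theta<\theta_0$, the ratio $\mu_\theta/\mu_{\theta_0}$ is at most 1 when $\hat\theta_n\geq\theta_0$. Otherwise it is at most $\exp(nD(\hat\theta_n\|\theta_0))$, which is bounded since $D(t\|\theta_0)\leq(t-\theta_0)^2/(\theta_0(1-\theta_0))$. Finally, $\mu_1$ eventually vanishes on $\omega$. Thus $\xi\leq c\mu_{\theta_0}$ along $\omega$ for some $c$, so $\omega$ is random.

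Infinitely often $\Theta_+$ has posterior weight at least $1/c$. By the mirror image of $(*)$, the weight below $\theta_0-\delta$ tends to 0 for every $\delta>0$. Therefore $\limsup\xi(1|\omega_{1:n})\geq\theta_0+(\theta_1-\theta_0)/c$, and convergence fails.

\medskip\noindent{\bf (ii)}
By Theorem~\ref{general} it suffices to show that a sequence random for two parameters exists exactly when there is a gap. This was observed in \cite{Hut05}, and we include the argument. For $\theta_0<\theta_1$ in $\Theta^\circ$, let $\bar\theta\in(\theta_0,\theta_1)$ satisfy $D(\bar\theta\|\theta_0)=D(\bar\theta\|\theta_1)$. Then $\ln(\mu_{\theta_1}/\mu_{\theta_0})$ is a fixed positive multiple of $n(\hat\theta_n-\bar\theta)$.

If the pair is a gap, choose $\omega$ with $n\hat\theta_n=\lfloor n\bar\theta\rfloor$. The two likelihoods stay within a constant factor of each other, and eventually $\xi\leq\max\{\mu_{\theta_0},\mu_{\theta_1}\}$. So $\omega$ is random for both.

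Conversely, if $\omega$ is random for both, the log ratio is bounded, so $\hat\theta_n\to\bar\theta$. Any $\theta\in\Theta$ strictly between them would have $D(\bar\theta\|\theta)<D(\bar\theta\|\theta_0)$. By (\ref{kl}), $\xi/\mu_{\theta_0}$ would then be unbounded. So the pair is a gap. \qed

\section{Conclusions}\label{conc}

Universality is compatible with convergence on every Martin-L\"of random sequence. One approximable measure has both properties, assigns every string almost as much probability as $M$ does, and characterizes randomness by the finiteness of a limit. For an arbitrary countable class, a dominant convergent prior exists unless two members of the class fail to merge on a sequence that is random for both. The Bernoulli case shows that reweighting the mixture cannot always achieve this.

Our prior is not enumerable, and we make no new claim about $M$ itself. We have also not optimized the constants in Theorem~\ref{main}$(iii)$. It remains to be seen whether $\Xi$ can be chosen so that its randomness deficiency agrees with that of $M$ up to an additive constant depending only on $\mu$.

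\begin{thebibliography}{Doo53}\small

\bibitem[Doo53]{Doo53} J.~L. Doob. \emph{Stochastic Processes}. Wiley, 1953.

\bibitem[Gol67]{Gol67} E.~M. Gold. Language identification in the limit. \emph{Information and Control}, 10:447--474, 1967.

\bibitem[HM07]{HM07} M.~Hutter and An.~Muchnik. On semimeasures predicting Martin-L\"of random sequences. \emph{Theoretical Computer Science}, 382:247--261, 2007. arXiv:0708.2319.

\bibitem[Hut05]{Hut05} M.~Hutter. On generalized computable universal priors and their convergence. Technical Report IDSIA-05-05, 2005. arXiv:cs/0503026.

\bibitem[Lev73]{Lev73} L.~A. Levin. On the notion of a random sequence. \emph{Soviet Mathematics Doklady}, 14:1413--1416, 1973.

\bibitem[LH15]{LH15} T.~Lattimore and M.~Hutter. On Martin-L\"of (non-)convergence of Solomonoff's universal mixture. \emph{Theoretical Computer Science}, 588:2--15, 2015. Preliminary version in \emph{Proc.\ TAMC 2013}, 212--223.

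\bibitem[Mil20]{Mil20} A.~Milovanov. Predictions and algorithmic statistics for infinite sequences. arXiv:2005.03467, 2020.

\bibitem[Sol78]{Sol78} R.~J. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. \emph{IEEE Transactions on Information Theory}, 24:422--432, 1978.

\bibitem[Ste26]{Ste26} T.~F. Sterkenburg. Solomonoff induction. arXiv:2603.20274, 2026.

\bibitem[Vov87]{Vov87} V.~G. Vovk. On a randomness criterion. \emph{Soviet Mathematics Doklady}, 35:656--660, 1987.

\bibitem[Vov90]{Vov90} V.~G. Vovk. Aggregating strategies. In \emph{Proc.\ COLT 1990}, 371--383.

\bibitem[Vov06]{Vov06} V.~Vovk. Leading strategies in competitive on-line prediction. arXiv:cs/0607134, 2006.

\bibitem[ZL70]{ZL70} A.~K. Zvonkin and L.~A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. \emph{Russian Mathematical Surveys}, 25(6):83--124, 1970.

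\end{thebibliography}
\end{document}
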